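# A Sharp Link-Speed Threshold for (1−1/e)-Approximate Delay Reduction in Multi-Cell Cooperative Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperating base stations (BSs) can serve a request from the local cache, from another BS, or from the core network. Sun, Chen and Liu expressed the resulting queuing delay in closed form and gave a greedy placement with a $1/2$ guarantee. Their argument requires contents of equal size. We study the same problem with arbitrary sizes, arbitrarily many cells and exact storage limits. We assume that every cell is stable with empty caches, and we measure a placement by the delay it saves. Let $k_2<k_3$ be the service times of the second and third routes relative to the first, and let $\beta=(k_2-1)/(k_3-1)$. For $\beta\le 1/e$ and every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm with expected ratio $1-1/e-\epsilon$. Unless NP = RP, this ratio is optimal, and for every $\beta\in(1/e,1)$ the best ratio is strictly below $1-1/e$. In the latter range the algorithm still guarantees $0.568-\epsilon$.

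## I. Introduction

A content stored at a BS is delivered faster than one fetched over the backhaul. It also occupies the transmitter for less time, so the requests queued behind it wait less. When BSs exchange contents, each stored copy affects the queue of every cell.

In [1], Sun, Chen and Liu show that the average delay of such a network is supermodular in the placement. They treat the storage limits as a partition matroid and deduce a $1/2$ guarantee for the greedy algorithm. With unequal sizes, however, these limits are $K$ knapsack constraints, which need not form a matroid. Consider a lightly loaded BS of capacity $C$, with $C$ equally popular unit-size contents and one content of size $C$ that is twice as popular as each of them. The greedy algorithm obtains only an $O(1/C)$ fraction of the best delay reduction.

Several restricted versions are well understood. For equal sizes, as in FemtoCaching [2], the continuous greedy algorithm [3] gives $1-1/e$, and the authors of [4] apply it to networks of queues. For unequal sizes, the ratio $1-1/e-\epsilon$ follows from [5] when the number of cells is constant. It follows from [6] when queuing is ignored, so that the objective is additive over contents. In [7], [8], the authors reach it for submodular objectives that depend only on the union of the caches, which here means $\beta=0$.

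Less is known for the full problem. The works [9], [10] give smaller constants for coverage with a budget on each group. Applying [7] while ignoring the advantage of local hits gives $(1-\beta)(1-1/e)-\epsilon$. Running continuous greedy with the knapsack algorithm of [11] as an approximate oracle gives $1-e^{-(1-1/e)}-\epsilon\approx0.468$. We know of no better published guarantee.

In this paper, we determine for which link speeds the ratio $1-1/e$ can be approached. For networks that are stable with empty caches, and unless NP = RP, this is possible exactly when $\beta\le1/e$. This range contains the default parameters of [1]. For larger $\beta$ we obtain ratios from $0.568$ to $0.613$, but we do not determine the optimal constant there.

The algorithm fixes a bounded number of contents at each BS and sends small contents to a pool shared by all BSs. A pooled content keeps the fraction $1-\beta$ of its effect on the cell that wanted it, which explains the condition $1-\beta\ge1-1/e$. Several ingredients come from earlier work. Optimizing the value of a Poisson rounding is due to [12], and a related Poisson analysis appears in [13]. Enumerating the largest bins and grouping items by size follow [14], [7], [8]. Overflow is handled by contention resolution [15].

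## II. System Model

In this section, we recall the model of [1].

### A. Network Architecture

There are $K$ BSs, and BS $k$ has capacity $C_k\ge0$. A placement $X$ assigns a set $X_k$ of contents to each BS. We also view $X$ as a set of *copies* $(k,f)$, and we write $U=\bigcup_kX_k$.

### B. Content Characteristics

There are $F$ contents. Content $f$ has size $S_f>0$ and popularity $P_{k,f}$ at BS $k$, with $\sum_fP_{k,f}=1$. For a set $B$ of contents, $S(B)$ and $P_k(B)$ denote the corresponding sums. Sizes and popularities are arbitrary rational inputs, and no distribution is assumed for them.

### C. Traffic Characteristics

Requests reach BS $k$ as a Poisson process of rate $\lambda_k$ and are served in order of arrival. The service time is exponential, with mean $\tau_1$ for a content in $X_k$, mean $k_2\tau_1$ for a content in $U\setminus X_k$, and mean $k_3\tau_1$ otherwise. We take $1\le k_2<k_3$, since for $k_2=k_3$ the problem splits into single knapsacks [1]. Throughout, we assume stability with empty caches:
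$$\theta_k:=\lambda_kk_3\tau_1<1\quad\text{for all }k.$$
We put $\lambda=\sum_k\lambda_k$, $\beta=(k_2-1)/(k_3-1)$ and $\kappa=1-1/e$.

## III. Delay Analysis and Problem Formulation

In this section, we write the delay reduction as a mixture of coverage terms.

### A. Delay Reduction in a Single Cell

Fix a cell and drop its index. Let $h=P_k(X_k)$ and $u=P_k(U)$. By [1, Prop. 1], the average delay is
$$T_k=\frac{\rho}{\lambda_k}+\frac{\lambda_k\tau_1^2\,[h+k_2^2(u-h)+k_3^2(1-u)]}{1-\rho},$$
where $\rho=\lambda_k\tau_1[h+k_2(u-h)+k_3(1-u)]$. Define
$$s=\frac{\theta}{1-\theta},\qquad \zeta=1-\frac1{k_3},\qquad \nu=\frac{1+k_2}{k_3},\qquad \eta=\zeta^2(1-\beta),$$
and let $a=\beta h+(1-\beta)u$ and $b=\nu\zeta a+\eta u$. Then $\rho=\theta(1-\zeta a)$, and the bracket in $T_k$ equals $k_3^2(1-b)$. Hence
$$\lambda_kT_k=\theta\Big[1-\zeta a+\frac{s(1-b)}{1+s\zeta a}\Big].\tag{1}$$
This equals $s$ for empty caches. The reduction $g_k=s-\lambda_kT_k$ is
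$$\begin{aligned}g_k&=\theta\Big[\zeta a+\frac{s(s\zeta a+b)}{1+s\zeta a}\Big]\\&=\theta\Big[\zeta a+(s-s\eta+\nu)\Big(1-\frac1{1+s\zeta a}\Big)+s\eta\Big(1-\frac{1-u}{1+s\zeta a}\Big)\Big].\end{aligned}\tag{2}$$

### B. Optimization Problem

The network delay is $T=\lambda^{-1}\sum_k\lambda_kT_k$. Minimizing it is equivalent to
$$\max\ G(X)=T(\emptyset)-T(X)=\frac1\lambda\sum_kg_k\quad\text{s.t.}\quad S(X_k)\le C_k\ \ \forall k.\tag{3}$$
Let OPT be the optimum. All ratios refer to $G$, the normalization of $-T$ under which the guarantee of [1] is meaningful.

Given $\epsilon>0$, let $\tilde G$ be obtained from $G$ by replacing the first summand $\zeta a$ in (2) with $\zeta(1-e^{-\epsilon a})/\epsilon$. Then $(1-\epsilon)G\le\tilde G\le G$.

**Proposition 1.** There is a finite measure $\pi$ on triples $(k,t,f_0)$, where $t\ge0$ and $f_0$ is a content or a dummy symbol, such that
$$\tilde G(X)=\int\Big(1-\mathbf 1\{f_0\notin U\}\,e^{-t[\beta P_k(X_k)+(1-\beta)P_k(U)]}\Big)\,d\pi.\tag{4}$$

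*Proof.* The coefficients in the second line of (2) are nonnegative. Substitute $(1+s\zeta a)^{-1}=\int_0^\infty e^{-x}e^{-xs\zeta a}dx$ and $1-u=\sum_{f_0}P_{k,f_0}\mathbf 1\{f_0\notin U\}$. ∎

We call each triple a *term*. For a given term, put
$$\ell_f=1-e^{-t\beta P_{k,f}},\qquad q_f=1-e^{-t(1-\beta)P_{k,f}},$$
except that $q_{f_0}=1$. Let the random sets $A$ and $A'$ contain each $f$ independently, with probabilities $q_f$ and $\ell_f$ respectively. The integrand of (4) is the probability that $U$ meets $A$ or $X_k$ meets $A'$. Thus $\tilde G$ is monotone and submodular in the copies. The same holds when $U$ and the sets $X_k$ are treated as separate arguments.

## IV. Approximation Algorithms

In this section, we first derive limits on approximation from instances with two cacheable sizes. We then give the algorithm for general instances.

### A. A Special Case

We use the following form of Feige's theorem [16].

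**Fact 1.** For every $\epsilon>0$ there are an integer $d$ and a polynomial-time reduction from 3SAT that outputs an integer $L$ and subsets $E_1,\dots,E_n$ of a finite universe, with $n\le dL$, such that:

- if the formula is satisfiable, some $L$ of the sets cover the universe;
- otherwise, every subfamily $I$ covers at most a fraction $1-e^{-|I|/L}+\epsilon$.

This is [17, Prop. 3.2], and the bound is trivial for $|I|\ge L\ln(1/\epsilon)$. The property $n\le dL$ is read off the construction in [16], [17]. There the sets are indexed by a prover, a question and an answer of constant length, and $L$ counts the prover–question pairs. By Jensen's inequality, taking disjoint copies of an instance and scaling $L$ accordingly preserves all these properties.

**Theorem 1.** Fix rational $1\le k_2<k_3$, and assume NP ≠ RP. No randomized polynomial-time algorithm for (3) has a constant expected ratio above $1-1/e$. If $\beta>1/e$, there is $\epsilon_\beta>0$ such that none has expected ratio $1-1/e-\epsilon_\beta$.

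*Proof.* Suppose first that $\beta>1/e$. Choose a rational $\omega$ with $0<\omega\le(\beta-1/e)/6$. Apply Fact 1 with error $\omega^2/2$ to obtain $d$, $L$ and $E_1,\dots,E_n$. Put
$$\gamma=1/e+\omega(1-\beta)+3\omega^2,\qquad \Omega=ed\gamma.$$
Apply Fact 1 to the same formula with error $\omega^2/\Omega$, obtaining $L'$ and sets $E'_i$. By taking disjoint copies of both instances, we may assume $L'=dL$.

*Construction.* There are $(d+1)L$ storage BSs, each of capacity $L$. Each set $E'_i$ is a *large* content of size $L$. Each pair $(j,i)\in[n]^2$ is a content of size $1$ that covers $E_j\times E_i$ in the square of the first universe. Let $\mathcal F_j=\{(j,i):i\in[n]\}$. For $j\le n$, put
$$x_j=|U\cap\mathcal F_j|/L,\qquad x'_j=|X_j\cap\mathcal F_j|/L.$$
Let $\mathrm{cov}$ and $\mathrm{cov}'$ be the fractions of the squared universe and of the second universe that $U$ covers. We choose the traffic so that $G$ is nearly proportional to
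$$\Gamma=\Omega\,\mathrm{cov}'+\mathrm{cov}+\frac\omega L\sum_{j\le n}\big[\beta x'_j+(1-\beta)x_j\big].$$

Let $\Theta$ be a large integer. For each element of the two universes, of weight $w$ in $\Gamma$, add a BS of capacity zero with $s=\lceil\Theta w\rceil$. It requests the contents covering that element uniformly. Its reduction is zero if none of them is cached. Otherwise $a\ge(1-\beta)/F$, so (1) gives $\lambda_kT_k\le1+1/(\zeta a)=O(F)$ and $g_k=\Theta w+O(F)$.

Storage BS $j\le n$ has $s=\Theta^2$ and gives popularity $\omega/(\zeta L^2\Theta^3)$ to each content of $\mathcal F_j$. All remaining requests in the network are for one content too large to cache. By (2),
$$g_j=s^2\zeta a+O(n^2)=\Theta\,\frac\omega L\big[\beta x'_j+(1-\beta)x_j\big]+O(n^2).$$
A polynomially large $\Theta$ therefore makes $|\lambda G/\Theta-\Gamma|$ smaller than any prescribed constant, for all placements.

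*Satisfiable case.* Let $I$ index a cover of size $L$. Each BS $j\in I$ stores $\{(j,i):i\in I\}$, and the other $dL$ storage BSs store a cover of the second universe. Then $\Gamma=\Omega+1+\omega$.

*Unsatisfiable case.* Suppose that $\chi L$ storage BSs hold no large content. Since $1-e^{-x}\le\kappa+(x-1)/e$,
$$\Omega\,\mathrm{cov}'\le\Omega\kappa+\gamma(1-\chi)+\omega^2.\tag{5}$$

Fix a first coordinate $o$ in the squared universe. By Fact 1, the covered fraction of second coordinates is at most $1-\prod_{j:\,o\in E_j}e^{-x_j}+\omega^2/2$. Apart from the error term, this is the probability that $o$ is covered when each $E_j$ is chosen independently with probability $1-e^{-x_j}$. Average over $o$, and apply Fact 1 again with Jensen's inequality:
$$\mathrm{cov}\le1-e^{-\bar x}+\omega^2\le\kappa+\frac{\bar x-1}{e}+\omega^2,\qquad \bar x=\frac1L\sum_j(1-e^{-x_j}).\tag{6}$$

We have $\sum_jx_j\le\chi L$ and $x'_j\le\min(1,x_j)$, and at most $\chi L$ of the $x'_j$ are nonzero. The function $x-1+e^{-x}$ is increasing for $x\ge0$ and is at least $x^2/3$ on $[0,1]$. Hence $\bar x\le\chi-\frac1{3L}\sum_j(x'_j)^2$. Moreover, $\omega\beta x-x^2/(3e)\le3\omega^2$ for every $x$. Combining these bounds with (5) and (6) gives
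$$\Gamma\le\kappa(\Omega+1)+\gamma(1-\chi)+\frac{\chi-1}{e}+\big[\omega(1-\beta)+3\omega^2\big]\chi+2\omega^2.$$
The terms in $\chi$ cancel. Since $1-\beta\le\kappa-6\omega$,
$$\Gamma\le\kappa(\Omega+1)+\omega(1-\beta)+5\omega^2\le\kappa(\Omega+1+\omega)-\omega^2.$$
The constants $\Omega$ and $\omega$ depend only on $\beta$. An algorithm with expected ratio $\kappa-\omega^2/[2(\Omega+1+\omega)]$ would thus certify satisfiability with constant probability. This proves the second claim.

For the first claim, at any $\beta$, keep only the large contents, their zero-capacity BSs and $L'$ storage BSs. Then apply Fact 1 with arbitrarily small error. ∎

### B. The General Case

Fix $\epsilon$ with $1/\epsilon$ an integer of at least $100$, and put $\delta=\epsilon^6$ and $N=1/(\epsilon\delta)$. The $N$ BSs of largest capacity are the *top* BSs, and $c$ is the least capacity among them. If $K<N$, we first add BSs with no capacity and no requests.

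#### 1) Structure of a near-optimal placement

**Lemma 1.** There is a feasible placement $O$ with $\tilde G(O)\ge(1-3\epsilon)\mathrm{OPT}$ in which $1/\delta$ top BSs are empty, and every $O_j$ has a partition $B_j\cup D_j$ with $|B_j|\le2N$ and
$$S_f\le\delta\,(C_j-S(B_j)),\qquad P_{j,f}\le\delta P_j(B_j)\qquad\text{for all }f\in D_j.\tag{7}$$

*Proof.* Order the copies of an optimal placement, and charge each copy its marginal value under $\tilde G$ given the earlier ones. By submodularity, deleting copies loses at most their charges. Empty the $\epsilon N=1/\delta$ top BSs of least total charge.

If BS $j$ now holds at most $N$ contents, put them all in $B_j$. Otherwise, sort them by nonincreasing size, cut the first $N$ into $1/\epsilon$ consecutive blocks of $1/\delta$ contents, and delete the block of least charge. Put in $B_j$ the contents before this block. Add to $B_j$ the $1/\delta$ contents after the block that are most popular at BS $j$, or all of them if there are fewer. The rest form $D_j$.

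For $f\in D_j$, the deleted block has size at least $S_f/\delta$, and $B_j$ has $1/\delta$ contents at least as popular as $f$. This gives (7). Each of the two rounds of deletions removes at most an $\epsilon$ fraction of the total charge. ∎

#### 2) A concave program

The algorithm has a parameter $\mu\in\{0,1/3,1/2,5/8\}$. It is the share of its free space that a BS keeps for small contents of its own.

A *mode* $m$ of BS $j$ consists of a *bundle* $B_m$, with $|B_m|\le2N$ and $S(B_m)\le C_j$, and a subset $B'_m\subseteq B_m$ whose copies are *marked*. Marks record which copies are credited with serving the whole network. Let $r_m=C_j-S(B_m)$. A content $f\notin B_m$ is *small for $m$* if $S_f\le\delta r_m$.

A *guess* fixes one mode for each top BS and designates $1/\delta$ top BSs with empty bundles as *reserves*. By convention, no content is small for the mode of a reserve. For fixed $\epsilon$ there are polynomially many modes and guesses.

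Each BS offers *shared space* to the pool. A non-reserve BS in mode $m$ offers volume $(1-\mu)r_m$ and accepts sizes up to $\delta r_m$. A reserve offers volume $c$ and accepts sizes up to $c$. In these two cases we define, respectively,
$$V_m(\sigma)=(1-\mu-\delta)\,r_m\mathbf 1\{\sigma\le\delta r_m\},\qquad V_m(\sigma)=\tfrac c2\,\mathbf 1\{\sigma\le c\}.$$

For a fixed guess we use the following nonnegative variables:

- $p_m$, for each mode consistent with the guess;
- $\xi^1_{m,f}$ and $\xi^0_{m,f}$, for a marked and an unmarked copy of each $f$ that is small for $m$;
- $y_f$, for a pooled copy of each $f$ that fits in some cache.

Missing variables are zero. Put $z_f=\sum_{m:f\in B'_m}p_m+\sum_m\xi^1_{m,f}$ and $\bar V(\sigma)=\sum_mp_mV_m(\sigma)$. The constraints are
$$\sum_{m\text{ of BS }j}p_m=1,\qquad \xi^0_{m,f}+\xi^1_{m,f}\le p_m,\qquad y_f+z_f\le1,\tag{8}$$
$$\sum_fS_f(\xi^0_{m,f}+\xi^1_{m,f})\le(1-\epsilon)\mu r_mp_m,\tag{9}$$
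$$\sum_{f:S_f\ge\sigma}S_fy_f\le(1-4\epsilon)\bar V(\sigma)\quad\text{for every content size }\sigma.\tag{10}$$

The objective is defined by an experiment in which all draws are independent. Mode $m$ occurs $\mathrm{Poi}(p_m)$ times. Each occurrence brings to its BS the bundle $B_m$, together with $\mathrm{Poi}(\xi^1_{m,f}/p_m)$ marked and $\mathrm{Poi}(\xi^0_{m,f}/p_m)$ unmarked copies of each small $f$. Content $f$ also has $\mathrm{Poi}(y_f)$ pooled copies, which belong to no BS.

For a term $(k,t,f_0)$, let $\hat h$ be the popularity of the copies at BS $k$, counted with multiplicity. Let $\hat u$ be the popularity of the set of contents having a marked copy, plus that of the pooled copies counted with multiplicity. Both popularities are measured at BS $k$. Define
$$W=\mathbb E\Big[\mathbf 1\{f_0\text{ has no marked or pooled copy}\}\,e^{-t[\beta\hat h+(1-\beta)\hat u]}\Big],\qquad\Phi=\int(1-W)\,d\pi.$$

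We need a second expression for $W$. Given the random set $A$ of Section III, a copy of $f$ at BS $j$ *hits* if it is marked and $f\in A$. Otherwise it hits independently with probability $\ell_f\mathbf 1\{j=k\}$. Let $\varpi^i_{j,f}(A)$ be the resulting hit probability of a copy with mark $i\in\{0,1\}$. Let $\Pi_m(A)$ be the probability that no copy in the bundle $B_m$ hits. An occurrence of mode $m$ at BS $j$ contains a hit with probability
$$\psi_m(A)=1-\Pi_m(A)\exp\Big(-\sum_{f,i}\varpi^i_{j,f}(A)\,\xi^i_{m,f}/p_m\Big).$$
Given $A$, the number of occurrences containing a hit is Poisson with mean $M(A)=\sum_mp_m\psi_m(A)$. The pooled copies of $f$ contribute the factor $e^{-q_fy_f}$. Therefore
$$W=e^{-\sum_fq_fy_f}\;\mathbb E_A\,e^{-M(A)}.\tag{11}$$

**Lemma 2.** The function $\Phi$ is concave on the set defined by (8). If (8)–(10) are feasible, one can compute in randomized polynomial time a feasible point whose expected value is at least $\max\Phi-\epsilon\,\mathrm{OPT}$.

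*Proof.* The function $\psi_m$ is concave in $x=\xi_m/p_m$. Hence its perspective $p_m\psi_m$ is concave in $(p_m,\xi_m)$, and $W$ is convex by (11).

A supergradient of the perspective is $(\psi_m-x\cdot\nabla\psi_m,\ \nabla\psi_m)$, where we take $x=0$ if $p_m=0$. By the chain rule, a supergradient of $\Phi$ is obtained from the expected increases in value caused by three operations:

- adding a pooled copy;
- adding an occurrence of $m$;
- adding one more copy to that new occurrence.

The value of an outcome of the experiment can be computed in closed form from the second line of (2), modified as in $\tilde G$. Here $a=\beta\hat h+(1-\beta)\hat u$, and $u$ is the popularity of the set of marked or pooled contents. One copy adds at most $g_0\le\mathrm{OPT}$, where $g_0$ is the largest gain of a feasible single copy. We can therefore sample unbiased supergradients whose mean squared norm is at most $g_0^2$ times a polynomial.

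Projected stochastic ascent, with $n$ steps on a convex set of diameter $R_1$ and estimates of mean squared norm at most $R_2^2$, has expected error at most $R_1R_2/\sqrt n$ [18]. Polynomially many steps suffice. ∎

Let $n\sim\mathrm{Poi}(1)$, and define $Z_0=2-\mu-e^{-\mu n}$ and $Z_1=\mu n$. For $\alpha>0$, write $\Lambda(v)=1-\alpha+\alpha v$. We call $\alpha$ *admissible* if
$$e^{-(2-\mu-e^{-\mu})}\le1-\alpha,\tag{12}$$
$$(1-\beta)\,\mathbb Ev^{Z_0}+\beta\,\mathbb Ev^{Z_1}\le\Lambda(v)\quad\text{for all }v\in(0,1].\tag{13}$$
Condition (12) implies $1/e\le1-\alpha$.

**Lemma 3.** If $\alpha$ is admissible, then for some guess $\max\Phi\ge(1-9\epsilon)\,\alpha\,\mathrm{OPT}$.

*Proof.* Take $O$ from Lemma 1, let $U$ be its set of contents, and let $D=\bigcup_jD_j$. For each $f\in D$, mark one copy, lying in some $D_{j(f)}$. For each $f\in U\setminus D$, mark one bundle copy. This defines a mode for each BS, and a guess whose reserves are the emptied BSs.

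Set $p_m=1$ on these modes. Give each copy in $D_j$ the value $\xi=\mu$ with its assigned mark, and set $y_f=1-\mu$ for $f\in D$. This point satisfies (8).

After multiplying $\xi$ and $y$ by $1-5\epsilon$, it also satisfies (9) and (10). Indeed, $S(D_j)\le r_m$ for the mode $m$ of BS $j$, and every $f\in D$ is accepted by the shared space of BS $j(f)$. Since $\Phi$ is concave and nonnegative, the scaling loses at most a factor $1-5\epsilon$. It remains to show that $\Phi\ge(1-\epsilon)\alpha\tilde G(O)$ at the unscaled point.

Fix a term. Call it *saturated* if $f_0\in U$, or if $tP_{k,f}>\epsilon$ for some $f\in D_k$. Let $H=\emptyset$ if it is saturated and $H=D_k$ otherwise. Put
$$v=e^{-(1-\epsilon)tP_k(H)},\qquad\phi_1=\prod_{f\in B_k}(1-\ell_f)\prod_{f\in U\setminus D}(1-q_f),\qquad\phi_2=\prod_{f\in D\setminus H}(1-q_f).$$
Let $1-\phi^*$ be the integrand of (4) at $O$. For a saturated term, either $\phi_1\phi_2=0$, or (7) gives $\phi_1\phi_2\le e^{-tP_k(B_k)}\le e^{-\epsilon/\delta}\le\epsilon$. For any other term, $\phi_1\phi_2v\le(\phi^*)^{1-\epsilon}$. In both cases,
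$$1-\phi_1\phi_2v\ge(1-\epsilon)(1-\phi^*).$$
So it suffices to prove $W\le\Lambda(\phi_1\phi_2v)$. Ignoring copies can only increase $W$, and we take them into account in three steps.

*Step 1: the contents of $H$.* Let $W_1$ and $M_1$ be the values of $W$ and $M$ when only the pooled and non-bundle copies of contents in $H$ are counted. If $P_k(H)=0$, then $W_1=1=\Lambda(v)$. Otherwise, convexity gives
$$W_1\le(1-\beta)\,\mathbb Ee^{-t\hat u}+\beta\,\mathbb Ee^{-t\hat h}.$$
Condition on the numbers $n_j$ of occurrences of the modes. Different contents are then independent, and $1-e^{-tP_{k,f}}\ge(1-\epsilon)tP_{k,f}$ for $f\in H$. Content $f$ has $\mathrm{Poi}(1-\mu)$ pooled copies, and it has a marked copy with probability $1-e^{-\mu n_{j(f)}}$. Its factor in the conditional mean of $e^{-t\hat u}$ is therefore at most
$$\exp\big(-(1-\epsilon)\,tP_{k,f}\,(2-\mu-e^{-\mu n_{j(f)}})\big).$$
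Multiply these factors, apply Jensen's inequality with weights $P_{k,f}/P_k(H)$, and take expectations. This gives $\mathbb Ee^{-t\hat u}\le\mathbb Ev^{Z_0}$.

Similarly, each $f\in H$ has $\mathrm{Poi}(\mu n_k)$ copies at BS $k$, so $\mathbb Ee^{-t\hat h}\le\mathbb Ev^{Z_1}$. By (13), $W_1\le\Lambda(v)$.

*Step 2: the bundles.* Define $W_2$ and $M_2$ by counting the bundles as well. If $A$ meets $U\setminus D$, some bundle surely hits, so $M_2\ge1$. This event is independent of $M_1$, which depends only on $A\cap H$.

Otherwise, with $\phi'=\prod_{f\in B_k}(1-\ell_f)$, we have $M_2\ge(1-\phi')+\phi'M_1$. By convexity, $e^{-M_2}\le(1-\phi')/e+\phi'e^{-M_1}$. Now (11) gives
$$W_2\le(1-\phi_1)/e+\phi_1W_1\le\Lambda(\phi_1v).$$

*Step 3: the contents of $D\setminus H$.* Their pooled copies contribute to (11) a factor of at most $e^{-(1-\mu)(1-\phi_2)}$. The set $A$ meets $D\setminus H$ with probability $1-\phi_2$, independently of $M_2$. In that case $M\ge1-e^{-\mu}$, and in every case $M\ge M_2$. With $W'=\min\{W_2,\,e^{-(1-e^{-\mu})}\}$, we obtain
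$$W\le e^{-(1-\mu)(1-\phi_2)}\big[W'+(W_2-W')\phi_2\big].$$
The right side is a product of nonnegative, nondecreasing, convex functions of $\phi_2\in[0,1]$, so it is convex. It equals $W_2$ at $\phi_2=1$, and by (12) it is at most $1-\alpha$ at $\phi_2=0$. Hence
$$W\le(1-\phi_2)(1-\alpha)+\phi_2W_2\le\Lambda(\phi_1\phi_2v).\qquad∎$$

**Lemma 4.** In each row of Table I, $\alpha$ is admissible for the stated $\mu$ and range of $\beta$.

**Table I. Admissible ratios.** The last three columns are truncated to three decimals.

| Range of $\beta$ | $\alpha$ | $\mu$ | $1-e^{-(2-\mu-e^{-\mu})}$ | $\mathbb EZ_0$ | $\mathbb EZ_0^2$ |
|---|---|---|---|---|---|
| $\beta\le1/e$ | $1-1/e$ | $0$ | $1-1/e$ | $1$ | $1$ |
| $\beta\le1/2$ | $0.613$ | $1/3$ | $0.613$ | $0.913$ | $0.881$ |
| $\beta\le0.72$ | $0.590$ | $1/2$ | $0.590$ | $0.825$ | $0.757$ |
| $\beta<1$ | $0.568$ | $5/8$ | $0.568$ | $0.746$ | $0.652$ |

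*Proof.* The moments follow from $\mathbb Ee^{-xn}=\exp(e^{-x}-1)$, and the fourth column gives (12).

Suppose that $Z\ge0$ and $\mathbb EZ^2\le\mathbb EZ<\infty$. For $v\in(0,1]$ we have $Z(Z-1)v^{Z-1}\le Z(Z-1)$, so the second derivative of $\mathbb Ev^Z$ is nonpositive. The tangent at $v=1$ gives
$$\mathbb Ev^Z\le1-(1-v)\,\mathbb EZ.$$
This applies to $Z_0$ in every row. It applies to $Z_1$ when $\mu\le1/2$, because $\mathbb EZ_1=\mu$ and $\mathbb EZ_1^2=2\mu^2$. In the first three rows $(1-\beta)\mathbb EZ_0+\beta\mu\ge\alpha$, which proves (13).

For $\mu=5/8$, the derivative of $\mathbb Ev^{Z_1}=\exp(v^\mu-1)$ is $\frac58x^{-3/5}e^{x-1}$, where $x=v^\mu$. Its minimum is attained at $x=3/5$ and exceeds $0.569$. Thus $\mathbb Ev^{Z_1}\le1-0.569(1-v)$, and (13) holds for every $\beta$. ∎

#### 3) Rounding

---

**Algorithm 1. Pooled caching**

Choose $\mu$ from the first row of Table I that applies. For each guess with (8)–(10) feasible:

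1. Compute $(p,\xi,y)$ by Lemma 2.
2. Each BS independently draws one mode $m$, with probability $p_m$, and takes its bundle. Independently for each small $f$, it draws a marked copy with probability $\xi^1_{m,f}/p_m$, an unmarked copy with probability $\xi^0_{m,f}/p_m$, and no copy otherwise.
3. *Nominate* each content independently with probability $\hat y_f=y_fe^{z_f}$. The *pool* consists of the nominated contents that received no marked copy in step 2.
4. Any BS whose small copies have total size above $\mu r_m$ discards all of them.
5. In nonincreasing order of size, put each content of the pool in any shared space that accepts it and has room. If none exists, declare *failure* and take the empty placement.

Return the placement with the largest $G$ over all guesses.

---

By (8), $\hat y_f\le(1-z_f)e^{z_f}\le1$, so step 3 is well defined. The output always respects the capacities. We ignore the exponentially small errors of finite-precision sampling.

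In the next three lemmas, the guess and the point $(p,\xi,y)$ are fixed. Let $X^0$ be the set of copies taken in step 2, and let $X^1$ be the set left after step 4. Let $Y$ be the value of (4) when the local sets are $X^0_k$ and $U$ is the set of contents that are nominated or have a marked copy in $X^0$.

The experiment defining $\Phi$ credits a pooled copy even when the content also has a marked copy. The next lemma shows that the factor $e^{z_f}$ pays for this double count.

**Lemma 5.** $\mathbb EY\ge\Phi$.

*Proof.* Fix a term and condition on $A$. A BS in mode $m$ produces no hit with probability at most $1-\psi_m(A)$. So no BS produces a hit with probability at most $e^{-M(A)}$. By (11), it suffices to prove
$$\mathbb E_A\Big[e^{-M(A)}\prod_{f\in A}(1-\hat y_f)\Big]\le\prod_f(1-q_fy_f)\;\mathbb E_Ae^{-M(A)}.\tag{14}$$

Fix $f$ and condition on the other coordinates of $A$. Let $w_1$ and $w_0$ be the values of $e^{-M}$ with and without $f$. Adding $f$ to $A$ raises $p_m\psi_m$ by at most $p_m$ if $f\in B'_m$, and by at most $\xi^1_{m,f}$ otherwise. So it raises $M$ by at most $z_f$, and $\hat y_fw_1\ge y_f\max(w_0,w_1)$. It follows that
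$$(1-q_f)w_0+q_f(1-\hat y_f)w_1\le(1-q_fy_f)\big[(1-q_f)w_0+q_fw_1\big].$$
Thus the factor of $f$ on the left of (14) can be replaced by the constant $1-q_fy_f$. Doing this for one content after another proves (14). ∎

**Lemma 6.** $\mathbb E[\tilde G(X^0)-\tilde G(X^1)]\le2\epsilon\,\mathrm{OPT}$.

*Proof.* If $\mu=0$, nothing is discarded. Otherwise $\mu\ge1/3$, and we argue as in [15]. Condition on the modes, so that the small copies are drawn independently.

Given that a small copy is drawn in mode $m$, the total size of the other small copies at its BS has mean at most $(1-\epsilon)\mu r_m$ and variance at most $\delta r_m^2$. By Chebyshev's inequality, the copy is discarded with probability at most $\delta/(\epsilon\mu-\delta)^2\le\epsilon$.

Fix an order on all copies, and charge each copy of $X^0$ its marginal value given the earlier copies of $X^0$. Given that a copy is drawn, its charge and its survival indicator are both nonincreasing in the other draws. By Harris's inequality [19], they are nonnegatively correlated. Since $\tilde G(X^1)$ is at least the total charge of the survivors,
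$$\mathbb E\tilde G(X^1)\ge(1-\epsilon)\,\mathbb E\tilde G(X^0).$$
The placement $X^1$ is feasible, so $\tilde G(X^1)\le\mathrm{OPT}$, and the lemma follows. ∎

**Lemma 7.** Step 5 fails with probability at most $\epsilon^2$.

*Proof.* Let $Q(\sigma)$ be the total size of the contents in the pool that have size at least $\sigma$. Let $V(\sigma)$ be the sum of $V_m(\sigma)$ over the drawn modes.

Suppose that $f$ cannot be placed. Every non-reserve space that accepts $f$ has less than $\delta r_m$ free. Every reserve that accepts $f$ is nonempty, so its load is at least $S_f$ and exceeds $c-S_f$; hence its load exceeds $c/2$. It follows that $Q(S_f)>V(S_f)$. We therefore bound the probability that $Q(\sigma)>V(\sigma)$ for some content size $\sigma$.

Let $\Delta$ be the maximum of $c$ and of the numbers $\delta r_m$ over the non-reserve top BSs. No space accepts a size above $\Delta$, so by (10) no such content is nominated. We may assume $\Delta>0$. For $\sigma\le\Delta$,
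$$\bar V(\sigma)\ge\Delta/(3\delta).\tag{15}$$
If $\Delta=c$, the reserves provide this amount. Otherwise the top BS attaining $\Delta$ provides it.

*Variances.* Only non-top BSs make random contributions to $V(\sigma)$. These are independent and lie in $[0,c]$, so $\operatorname{Var}V(\sigma)\le\Delta\bar V(\sigma)$.

Let $I_f$ indicate that $f$ is in the pool. Let $z_{j,f}$ be the probability that BS $j$ draws a marked copy of $f$, so that $\sum_jz_{j,f}=z_f\le1$. Then $\mathbb EI_f=\hat y_f\prod_j(1-z_{j,f})\le y_f$.

For $g\ne f$, let $z_{j,f,g}$ be the probability that BS $j$ draws marked copies of both. The probability that it marks neither is
$$(1-z_{j,f})(1-z_{j,g})+(z_{j,f,g}-z_{j,f}z_{j,g}).$$
The last difference is zero for a top BS, whose mode is fixed. Comparing the products over $j$ one factor at a time gives
$$\operatorname{Cov}(I_f,I_g)\le\hat y_f\sum_{j\text{ not top}}z_{j,f,g}.$$
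Given its mode, a non-top BS draws contents independently, and their expected total size is at most $c$. Hence $\sum_{g\ne f}S_gz_{j,f,g}\le c\,z_{j,f}$. Using $\hat y_f\le ey_f$ and (10),
$$\operatorname{Var}Q(\sigma)\le(\Delta+ec)\sum_{f:S_f\ge\sigma}S_fy_f\le4\Delta\bar V(\sigma).$$

*All sizes at once.* For $i\ge0$, let $v_i=(1+\epsilon)^i\Delta/(3\delta)$. By (15), the content sizes $\sigma\le\Delta$ split into groups according to the index $i$ with $v_i\le\bar V(\sigma)<v_{i+1}$. Let $\sigma_-$ and $\sigma_+$ be the least and greatest sizes in a nonempty group $i$. Then $\mathbb EQ(\sigma_-)\le(1-3\epsilon)v_i$ and $\mathbb EV(\sigma_+)\ge v_i$. By Chebyshev's inequality,
$$Q(\sigma_-)\le(1-\epsilon)v_i\le V(\sigma_+)$$
holds except with probability $4\Delta/(\epsilon^2v_i)$. Since $Q$ and $V$ are nonincreasing, it implies $Q\le V$ on the whole group. The exceptional probabilities sum to at most $24\delta/\epsilon^3\le\epsilon^2$. ∎

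**Theorem 2.** Suppose that $1\le k_2<k_3$ and that $\theta_k<1$ for all $k$. Let $\alpha$ be given by the first row of Table I that applies. For fixed $\epsilon$, Algorithm 1 runs in polynomial time and returns a feasible placement $X$ with
$$\mathbb E\,G(X)\ge(\alpha-15\epsilon)\,\mathrm{OPT}.$$
In particular, $\alpha=1-1/e$ when $\beta\le1/e$, and $\alpha\ge0.568$ for every $\beta$.

*Proof.* The running time follows from Lemma 2 and the number of guesses. Fix a guess and the point computed in step 1. Let $X$ be the resulting placement, and let $J=\tilde G(X^0)-\tilde G(X^1)$.

If step 5 succeeds, then $X^0$ together with the pooled copies has value at least $Y$. By monotonicity and submodularity, $\tilde G(X)\ge Y-J$.

To cover failure, let $Y_0\le Y$ be the value of (4) with empty local sets and with $U$ equal to the set of nominated contents. Subadditivity gives $Y\le\tilde G(X^0)+Y_0$, so $Y-J\le\mathrm{OPT}+Y_0$. In every case, therefore,
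$$\tilde G(X)\ge Y-J-\mathbf 1\{\text{failure}\}\,(\mathrm{OPT}+Y_0).\tag{16}$$

The variable $Y_0$ is a monotone submodular function of the independent nominations. Removing one nomination lowers it by at most OPT, and these decreases sum to at most $Y_0$. The Efron–Stein inequality [19] bounds the variance by the expected sum of their squares, so $\operatorname{Var}Y_0\le\mathrm{OPT}\cdot\mathbb EY_0$. By the Cauchy–Schwarz inequality and Lemma 7,
$$\mathbb E\big[\mathbf 1\{\text{failure}\}\,Y_0\big]\le\epsilon\,(\mathbb EY+\mathrm{OPT}).$$
Taking expectations in (16) and using Lemmas 5–7 gives
$$\mathbb E\,G(X)\ge\mathbb E\,\tilde G(X)\ge(1-\epsilon)\Phi-4\epsilon\,\mathrm{OPT}.$$
For the guess of Lemma 3, Lemmas 2–4 give $\mathbb E\Phi\ge(\alpha-10\epsilon)\mathrm{OPT}$. The theorem follows. ∎

## V. Numerical Results

We evaluate the proved guarantees at the parameters of [1], without simulation. There $k_3=20$ and the default load with empty caches is $\theta_k=0.5$. Table II shows how the guarantee changes with $k_2$.

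**Table II. Guarantees for $k_3=20$, up to an arbitrarily small loss.**

| $k_2$ | Guarantee |
|---|---|
| up to $1+19/e\approx7.99$ | $1-1/e\approx0.632$ |
| up to $10.5$ | $0.613$ |
| up to $14.68$ | $0.590$ |
| below $20$ | $0.568$ |

The default value $k_2=4$ gives $\beta=3/19$, which lies in the first row. At this value, the two methods described in Section I guarantee about $0.532$ and $0.468$.

## VI. Conclusion

We studied the delay reduction in multi-cell cooperative caching with arbitrary content sizes, arbitrarily many cells and exact capacities, assuming stability with empty caches. The findings are as follows, where the lower bounds assume NP ≠ RP.

- For $\beta\le1/e$, the best polynomial-time ratio is $1-1/e$, up to an arbitrarily small loss.
- For $1/e<\beta<1$, the best ratio is at least $0.568$ and strictly below $1-1/e$. Its exact value remains open.

These are worst-case results. The degree of the running time grows quickly with $1/\epsilon$. The hard instances use loads close to one and cells without storage, so better ratios may be possible at moderate load.
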